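# A Limit to Bloat for Genetic Programming Systems with Fixed Population Size and Bounded Effective Depth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study genetic programming with a fixed population size, uniform subtree crossover, optional subtree mutation by trees of bounded size, and no size limit. Selection may be any rule that makes independent draws and treats equally fit programs equally. For every fitness function, we prove that program size almost surely cannot tend to infinity while the effective code stays within a bounded distance of the root. For runs of this kind, this answers Langdon's question whether bloat can continue forever.

Suppose further that fitness depends only on a bounded number of top levels of the tree, and that either the operator rates are sufficiently small or selection is sufficiently strong. Then the population converges in distribution, and program size has a finite fractional moment in the limit. An example shows that the expected size can nevertheless grow at least linearly for all time. For such fitness functions we also show that the steady states of a suitably annealed system concentrate on global optima, provided that mutation can generate an optimum. No restart operator is needed.

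**Categories and Subject Descriptors:** I.2.2 [Automatic Programming]: program synthesis.

**General Terms:** Theory.

**Keywords:** Genetic programming, bloat, subtree crossover, genetic drift, ergodicity.

## 1. INTRODUCTION

**1.1. Bloat in a population of fixed size.** A genetic programming system [4] evolves trees of unbounded size, called creatures below. Its Markov chain has infinitely many states, so a steady state need not exist: the population may escape to ever larger trees. Growth without a gain in fitness is known as *bloat*.

Schmitt and Droste [13] proved convergence to global optima for systems with dynamically scaled operators. Their mutation includes a restart, which with fixed probability discards a creature and generates a new one. This restart supplies both their steady states and their argument against bloat. The standard operators have no such feature, since they select the root of a creature with $n$ nodes with probability only $1/n$. We consider the following system, which uses standard operators only.

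```
p = initial population of s creatures;
repeat {
  for each pair of spots (2σ-1, 2σ) {
    with probability χ: cross the two creatures;   (* section 3.1 *)
    otherwise: mutate each with probability μ;     (* section 3.1 *)
  };
  p = s independent draws from p;                  (* section 3.2 *)
};
```

Langdon [5, Sec. 3] asked whether bloat can continue forever. In very long runs on a Boolean problem, he found the effective code confined to a stable core near the root. He suggested that once crossover rarely reaches this core, size performs a gambler's ruin, so that a finite population limits bloat. Repeated collapses in size are also reported in [6]. The idea that drift limits bloat is therefore his, and related models and experiments appear in [11, 12, 14].

Exact results for subtree crossover include the conservation of mean size on flat landscapes [10]. The limiting size distribution of an infinite population without selection is studied in [9]. Runtime analyses bound bloat for particular problems under mutation [1] or a concatenation crossover [3]; see the survey [7]. We know of no earlier proof of a limit to bloat for a finite population under subtree crossover and selection.

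The gambler's ruin picture leaves three difficulties.

**1.1.1.** Selection never stops acting. Protecting the core can increase the expected size by a constant per generation, however large the trees are.

**1.1.2.** The fluctuations depend on shape. For a balanced tree with $n$ nodes, their variance is only of order $n$. A random walk with that variance and a large constant drift escapes to infinity. One must show that the system cannot maintain such shapes.

**1.1.3.** A steady state requires a finite *expected* return time, which a gambler's ruin need not have.

**1.2. Outline of new results and proofs.** Call a creature *$k$-settled* if its top $k$ levels determine its fitness. Say that a fitness function has *depth $k$* if all creatures are $k$-settled. This holds whenever evaluation starts at the root, follows edges, and inspects at most $k$ nodes per test case. It thus includes programs run by a top-down interpreter with a step limit.

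Theorem 4.1.1 holds for every fitness function, all rates with $\chi>0$, and all selection rules of section 3.2. It says that almost every run either returns infinitely often to populations of size at most a constant, or contains infinitely often a creature that is not $k$-settled. Inactive code below a bounded core cannot sustain bloat on its own.

Theorem 4.2.1 assumes a fitness function of depth $k$, and either small rates or strong selection. It gives convergence to a steady state, with a moment bound that is uniform in the rates. Mutation may be absent, and under strong selection the crossover rate may be 1. Theorem 4.3.1 gives an instance of this situation in which the expected size grows at least linearly. Averages over runs can therefore indicate endless bloat although the size distribution converges.

Theorem 4.4.1 obtains the steady-state convergence of [13] without restarts. It assumes that fitness has bounded depth and that mutation can generate an optimum.

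The proofs start from the observation that a random subtree of *any* tree has, on average, at most one node per level (Lemma 3.1.1). Crossover therefore thins out the upper levels of a bushy tree. A tree that is already deep has large fluctuations in size (Lemma 2.2.2). Lemma 2.2.1 shows that every large tree is exposed to one of these two effects. Section 3.5 combines them into a drift inequality of Foster's type [2].

## 2. NOTATION AND PRELIMINARIES

**2.1. Creatures and populations.** The alphabet $\mathcal A$ is finite, and $a\ge2$ bounds its arities. A creature $c$ is a finite ordered tree labeled by $\mathcal A$ in accordance with the arities. Its size $|c|$ is its number of nodes. A node $u$ has depth $d(u)$, where the root has depth 0, and $c_u$ is the subtree at $u$.

For $k\ge1$, the *$k$-top* of $c$ consists of its labeled nodes of depth less than $k$. There are fewer than $a^k$ of these. Given a real-valued fitness function $f$, the creature $c$ is *$k$-settled* if all creatures with its $k$-top have fitness $f(c)$. The least such $k$ is the *effective depth* of $c$.

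A population $p$ is an $s$-tuple of creatures, where $s\ge2$ is even. Its positions are called *spots*. It is *uniform* if all its creatures coincide. Let $N(p)$ be the size of its largest creature, and put $q=s^{-s}$.

**2.2. Depth-weighted sizes.** For $\phi:\mathbb N_0\to[0,\infty)$ put
$$F_\phi(c)=\sum_{u\in c}\phi(d(u)).$$
Write $F_\beta$ for the case $\phi_\beta(i)=(i+1)^{-\beta}$. Let $\Gamma\ge1$ be an integer, to be fixed in section 3.5. For a creature of size $n$, define
$$M=F_{-1}/n,\quad H=F_{3/2},\quad U=F_{5/2},\quad W=F_{\Gamma+3/2},\quad R=\frac{M^2}{n}+\frac HU. \tag{1}$$
All five quantities are at least 1. Counting pairs of a node and one of its ancestors (itself included) shows that $M$ is the mean of $|c_u|$ over the nodes $u$. The Cauchy–Schwarz inequality gives $F_\beta^2\le F_{\beta-1}F_{\beta+1}$, and hence
$$F_{\beta-1}/F_\beta\le H/U\qquad(\beta=5/2,\ 7/2,\dots). \tag{2}$$

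**2.2.1. Lemma.** *Every creature of size $n$ satisfies $WR^{\Gamma+1}\ge n^{1/4}$. Moreover, $R\to\infty$ uniformly as $n\to\infty$.*

PROOF: Jensen's inequality and $M^2\le nR$ give $H\ge nM^{-3/2}\ge n^{1/4}R^{-3/4}$. Line (2) gives $W\ge HR^{-\Gamma}$. This proves the first claim.

The ratio $H/U$ is the mean of $d(u)+1$ under the weights $\phi_{5/2}(d(u))/U$. By Markov's inequality, at least half of $U$ comes from nodes with $d(u)+1\le2R$. Hence $W\le U\le2a^{2R}$, and so $n^{1/4}\le2a^{2R}R^{\Gamma+1}$. Q.E.D.

**2.2.2. Lemma.** *Let $u$ be a uniformly chosen node of $c$. If $M\ge4$, then $\mathbb E\big||c_u|-x\big|\ge M/68$ for every real $x$.*

PROOF: Let $\mathcal M$ be the set of nodes with $M/2\le|c_u|\le2M$. The subtrees at the topmost nodes of $\mathcal M$ are disjoint and cover $\mathcal M$. Each has at most $2M$ nodes. In each, the first $\lfloor M/4\rfloor\ge M/8$ nodes in post-order have subtrees of size at most $M/4$, and so lie outside $\mathcal M$.

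Thus $\mathbb P(u\notin\mathcal M)\ge1/17$, which gives $\mathbb E\big||c_u|-M\big|\ge M/34$. Since $|x-M|\le\mathbb E\big||c_u|-x\big|$, the triangle inequality finishes the proof. Q.E.D.

## 3. THE GENETIC OPERATORS

**3.1. Crossover and mutation.** Crossover chooses a node uniformly and independently in each of two creatures, and swaps the subtrees at these nodes. Mutation chooses a node uniformly and replaces its subtree by an independent tree with a fixed law $\nu$. We assume that $\nu$ is supported on trees of size at most $\ell$.

A chosen node is called a *site*. The *offspring* of a creature is the tree that occupies its spot after this variation step. Variation multiplies $N(p)$ by at most $A=\ell+2$.

The rates satisfy $0<\chi\le1$ and $0\le\mu\le1$. As in the listing of section 1.1, and unlike in [13], a creature undergoes at most one operator per generation.

Below, $K$ and $\gamma$ denote large and small positive constants that may change from line to line. They depend only on $\mathcal A,s,\ell,k$ and on any subscripts shown. They do not depend on the fitness function, the selection rule or the rates.

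For nonincreasing summable $\phi$, put
$$\tilde\phi(i)=\ell\,\phi(i)+\sum_{j\ge i}\phi(j).$$
Comparison with an integral gives
$$\sum_{j\ge i}\phi_\beta(j)\le\phi_\beta(i)+\frac{\phi_{\beta-1}(i)}{\beta-1}\qquad(\beta>1). \tag{3}$$

**3.1.1. Lemma.** *Apply either operator to a creature $c$ of size $n$, with an arbitrary partner in the case of crossover. Let $u$ be the site in $c$. Then:*

1. *Given $u$, the inserted nodes have expected total $\phi$-weight at most $\tilde\phi(d(u))$ at their new depths.*
2. *The expected change of $U$ is at most $(K-H(c)/6)/n$.*
3. *For $x>0$, the offspring has size at most $x$ with probability at most $2x/n$.*

PROOF: Every node of the partner has at most one ancestor at distance $i$. A uniformly chosen subtree therefore has, in expectation, at most one node at depth $i$. So crossover inserts expected weight at most $\sum_{j\ge d(u)}\phi(j)$. Mutation inserts weight at most $\ell\phi(d(u))$. This shows (1).

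A node $v$ is removed with probability $(d(v)+1)/n$, so the expected $\phi_{5/2}$-weight removed is $H/n$. By line (3), the expected change of $U$ is at most $(U-H/3)/n$ for crossover. For mutation it is at most $(\ell U-H)/n$. Only nodes with $d(v)+1<6\ell$ contribute positively to $\ell U-H/6$, so this difference is at most $K$. This shows (2).

For (3) we may assume $x\le n/2$. The event requires $n-|c_u|\le x-1$, which implies $|c_u|>n/2$ and $d(u)\le x-1$. Nodes with $|c_u|>n/2$ lie on a single path from the root. Hence at most $x$ sites qualify. Q.E.D.

**3.2. Selection.** A selection rule assigns probabilities to the $s$ spots as a fixed function of the fitness values of the offspring. We require only that equally fit offspring receive equal probabilities. The next population consists of $s$ independent draws. This covers proportional, rank and truncation selection, and independent tournaments, with ties treated symmetrically.

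The rule is *$\eta$-strong* if the offspring that are not fittest always receive total probability at most $\eta$. Uniform choice among the fittest offspring is 0-strong. For a positive fitness function with finitely many values, selection proportional to $f^g$ is $\eta$-strong once $g$ is large enough.

A selection step is a *coalescence* if all draws pick the same spot. This has probability at least $q$ under every rule. If all offspring are equally fit, then each particular spot takes over in this way with probability $q$.

**3.3. Rounds and blocks.** A generation is *active* if it applies at least one operator, and *idle* otherwise. Generations are active independently of the past, with a probability $\lambda$ satisfying $0<\lambda\le s(\chi+\mu)$.

A *round* is an active generation together with the idle generations that follow it. A *block* is a sequence of rounds ending with the first round that contains a coalescence. A block thus ends in a uniform population.

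Let $J$ be the number of rounds in a block, and let $N_j$ be the largest size at the start of round $j$. Then
$$\mathbb P(J\ge j)\le(1-q)^{j-1},\qquad N_{j+1}\le AN_j. \tag{4}$$
We need the following bound, for some $\kappa\in(0,1]$ and $\vartheta\in[1-q,1)$, from every initial population:
$$\mathbb E[N_j^\kappa;\,J\ge j]\le K\vartheta^jN_1^\kappa\qquad(j\ge1). \tag{5}$$

**3.3.1. Proposition.** *There is $\eta_0>0$ such that line (5) holds in each of the following cases. The numbers $\eta_0,\kappa,\vartheta$ depend only on $\mathcal A,s,\ell,k$.*

1. *Always, for some $\kappa>0$.*
2. *With $\kappa=1$, if $\chi+\mu\le\eta_0$.*
3. *With $\kappa=1$, if $f$ has depth $k$ and selection is $\eta_0$-strong.*

PROOF: For (1), use line (4) and choose $\kappa$ with $A^\kappa(1-q)<1$.

For (2), a round has no coalescence with probability at most $\sum_{i\ge1}\lambda(1-q)^i\le\lambda/q$. This is at most $1/(2A)$ if $\eta_0$ is small.

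For (3), put $h(x)=1+\log x$, so that $x/h(x)$ is nondecreasing for $x\ge1$. For a family $p$ of at most $s$ creatures, let
$$Q(p)=\frac{\sum_{c\in p}|c|}{\sum_{c\in p}h(|c|)},\qquad \bar Q(p)=\frac{N(p)}{h(N(p))}.$$
Then $\bar Q/s\le Q\le\bar Q$. Variation multiplies $\bar Q$ by at most $A$, and selection does not increase it.

*Uniform resampling.* Let $p'$ consist of $s$ independent uniform draws from $p$. We claim that
$$\mathbb E\,Q(p')\le Q(p),\qquad \mathbb E[Q(p');\text{ no coalescence}]\le(1-q)\,Q(p). \tag{6}$$
Let $x_1,\dots,x_s$ be the sizes drawn, and put $r(x)=\mathbb E\big[1/(h(x)+\sum_{i\ge2}h(x_i))\big]$. The function $x/h(x)$ is nondecreasing and $r$ is nonincreasing. Chebyshev's association inequality, applied to the law of $x_1$ weighted by $h$, gives
$$\mathbb E\,Q(p')=s\,\mathbb E[x_1r(x_1)]\le\frac{\mathbb E\,x_1}{\mathbb E\,h(x_1)}\;s\,\mathbb E[h(x_1)r(x_1)]=Q(p).$$
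With probability at least $q$, a largest creature takes over, and then $Q(p')\ge Q(p)$. This proves line (6).

*A potential.* The function $f$ has $L\le K$ values. Call $p$ *level* if its creatures are equally fit. For level $p$, put $Z(p)=(sA)^lQ(p)$, where $l$ is the number of values of $f$ above the fitness of $p$. Otherwise put $Z(p)=(sA)^L\bar Q(p)$.

Then $\bar Q/s\le Z\le K\bar Q$, so a round multiplies $Z$ by at most $K$. By line (6), idle generations do not increase $Z$ in expectation.

Consider a round starting from $p$, and write $N=N(p)$. Let $p^*$ be the family of fittest offspring, so that $Q(p^*)\le A\bar Q(p)\le sA\,Q(p)$. If $p$ is not level, or if $p^*$ is fitter than $p$, it follows that $Z(p^*)\le Z(p)$.

For the remaining case fix $\epsilon>0$. Consider the event that every creature $c$ of size at least $N^\epsilon$ has an offspring with the same $k$-top and of size at least $|c|N^{-\epsilon}$. By Lemma 3.1.1.3, this event fails with probability at most $KN^{-\epsilon}$.

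On this event, all those offspring belong to $p^*$. In passing from $p$ to $p^*$, the numerator of $Q$ grows by at most $s\ell$. The denominator, which was at least $\log N$, falls by at most $s(1+\epsilon\log N)$. For small $\epsilon$ and large $N$, therefore,
$$Z(p^*)\le\frac{1+s\ell/N}{1-s\epsilon-s/\log N}\,Z(p).$$

With probability at least $1-s\eta_0$, all draws of the first selection step come from $p^*$. Given this, they are independent and uniform on $p^*$. Apply line (6), and use the factor $K$ on the exceptional events. Choose $\epsilon$ and $\eta_0$ small and $N$ large. The value $Z'$ at the end of the round then satisfies
$$\mathbb E[Z';\text{ no coalescence}]\le(1-q/2)\,Z(p).$$
For the remaining bounded values of $N$, we have $Z'\le K$.

Let $Z_j$ be the value at the start of round $j$. Iterating, with line (4) and $Z_1\ge1/s$, gives $\mathbb E[Z_j;J\ge j]\le K(1-q/2)^jZ_1$. Finally,
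$$N_j\le sZ_j\big(h(N_1)+j\log A\big),\qquad Z_1\le KN_1/h(N_1).$$
This gives line (5) with $\kappa=1$ and $\vartheta=1-q/4$. Q.E.D.

**3.4. The sites of a block.** In sections 3.4 and 3.5 we assume line (5). We consider a block that starts from the uniform population of a $k$-settled creature $c$ and ends in that of $c'$. The symbols $n,M,H,U,W,R$ refer to $c$.

Put $w_j=\max(1,N_j/n)^\kappa$. Define $w_j^+$ in the same way from the largest offspring of round $j$, and $w$ from $|c'|$. Thus $w_{j+1}\le w_j^+\le Aw_j$.

Let $\mathcal F_i$ be the history through the variation step of round $i$. Lines (4) and (5) and the Markov property give the following bounds. The last two hold on $\{J\ge i\}$, for $j>i$.
$$\mathbb E[w_j;J\ge j]\le K\vartheta^j,\qquad \mathbb E[w_j;J\ge j\mid\mathcal F_i]\le K\vartheta^{j-i}w_i^+,\qquad \mathbb E[w\mid\mathcal F_i]\le Kw_i^+. \tag{7}$$

A *hit* is a site of depth less than $k$. Before the first hit all creatures have the $k$-top of $c$, so selection is uniform. Define
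$$S(\psi)=\mathbb E\sum_{j\le J}w_j\sum_{u\text{ site in round }j}\psi(d(u)).$$
Let $I_\phi$ be the total $\phi$-weight of all nodes inserted during the block. Then $F_\phi(c')\le F_\phi(c)+I_\phi$. Line (7) and Lemma 3.1.1.1 give
$$\mathbb E[wI_\phi]\le K\,S(\tilde\phi),\qquad \mathbb E[w;\text{ some hit}]\le K\,S(\mathbf 1_{[0,k)}). \tag{8}$$

Now *freeze* the population just after the variation step containing the first hit, or at the end of the block if there is no hit. Let $nX$ be the mean size in the frozen population, and let $UY$ be its mean value of $F_{5/2}$. Put
$$D(x)=\min\big(|x-1|,(x-1)^2\big),\qquad \mathcal D=\mathbb E\,D(X).$$

Shallow sites become likely only after the size has changed substantially. The next lemma charges their cost to the fluctuation $\mathcal D$, with an arbitrarily small coefficient.

**3.4.1. Lemma.** *For every nonincreasing summable $\psi\ge0$ and every $\epsilon>0$,*
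$$S(\psi)\le\frac{K\,F_\psi(c)+K_{\psi,\epsilon}}{n}+\epsilon\,\mathcal D.$$

PROOF: Let $\tau$ be the first round of the block with a hit or with an offspring of size less than $n/2$. Put $\tau=\infty$ if there is no such round.

*Rounds $j\le\tau$.* Here all parents have size at least $n/2$. Let $I^{(j)}$ be the $\psi$-weight inserted before round $j$. Each of the at most $s$ sites $u$ of round $j$ satisfies
$$\mathbb E[\psi(d(u))\mid\text{past}]\le2\big(F_\psi(c)+I^{(j)}\big)/n.$$
Each insertion has conditional mean weight at most $\tilde\psi(0)$. Line (7) therefore gives $\mathbb E[w_jI^{(j)};J\ge j]\le K_\psi\,j\vartheta^j$. These rounds contribute at most $(KF_\psi(c)+K_\psi)/n$ to $S(\psi)$.

*Later rounds, first case.* Fix $m\ge1$, and suppose that round $\tau$ has a hit or an offspring of size at most $m$. In any round $j\le\tau$, such an occurrence has conditional probability at most $s(2a^k+4m)/n$, by Lemma 3.1.1.3. By line (7), the rounds after $\tau$ contribute at most $K_{\psi,m}/n$ in this case.

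*Later rounds, second case.* Let $\mathcal E$ be the event that $\tau<\infty$, that round $\tau$ has no hit, and that all its offspring have size greater than $m$. Condition on $\mathcal F_\tau$ in this event, and fix $i\ge1$.

Repeated use of Lemma 3.1.1.3 shows that the smallest parent size in round $\tau+i$ tends to infinity in probability as $m\to\infty$. This is uniform in the population and in all parameters. The same then holds for the depths of the sites of that round, because fewer than $a^d$ nodes have depth less than $d$.

We have $w_{\tau+i}\le A^iw_\tau^+$, and $\psi$ tends to 0. So round $\tau+i$ contributes $o(1)\,w_\tau^+$ as $m\to\infty$. By line (7), it also contributes at most $K\psi(0)\vartheta^iw_\tau^+$. Dominated convergence bounds the total in this case by $\epsilon_m\,\mathbb E[w_\tau^+;\mathcal E]$, where $\epsilon_m\to0$.

On $\mathcal E$, the next selection step is uniform. Each offspring of round $\tau$ therefore takes over at once with probability $q$, and then $nX$ is its size. Suppose that no offspring is larger than $2n$. Takeover by the smallest then gives $D(X)\ge1/4\ge w_\tau^+/8$. Otherwise, takeover by the largest gives $D(X)\ge X/2\ge w_\tau^+/2$.

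Hence $\mathbb E[w_\tau^+;\mathcal E]\le8\mathcal D/q$. It remains to choose $m$ with $8\epsilon_m/q\le\epsilon$. Q.E.D.

**3.4.2. Lemma.** *We have:*

1. $\mathbb E X\le1+K/n$.
2. $\mathbb E Y\le1-\dfrac{H}{6snU}+K\,S(\mathbf 1_{\{0\}})$.
3. $\mathcal D\ge\gamma M^2/n^2-K/n$.

PROOF: Until the population is frozen, selection preserves population means in conditional expectation. Crossover preserves the total size. Mutation raises the mean size by at most $\ell$ per round. Since $\mathbb EJ\le1/q$, optional stopping and Fatou's lemma give (1).

For (2), sum Lemma 3.1.1.2 over the sites in the same way. Keep the negative term for one site of the first round, and drop it for all other sites. The reciprocal size of a parent is the probability that its site is the root. So the positive terms add up to at most $K\,S(\mathbf 1_{\{0\}})$. Now divide by $U\ge1$.

For (3), we may assume $M\ge4$ and $n\ge\ell$. Take the first spot that is varied in the first round. Its offspring has size $n(1+\Delta)$, where $n\Delta=x-|c_u|$ and the inserted size $x$ is independent of the site $u$.

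Here $|\Delta|\le1$, and Lemma 2.2.2 gives $\mathbb E\Delta^2\ge M^2/(68n)^2$. The first round has a hit with probability at most $sa^k/n$. If it has none, this offspring takes over at once with probability $q$, and then $D(X)=\Delta^2$. Thus
$$\mathcal D\ge q\big(\mathbb E\Delta^2-sa^k/n\big).$$
Q.E.D.

**3.5. The drift inequality.** Put $\omega=1/(\Gamma+1)$, $b=\omega/16$ and $\alpha=\min(\kappa,1-2b)$. Define
$$V(c)=|c|^\alpha\,U(c)^b\,W(c)^\omega. \tag{9}$$
The first two factors record the fluctuation of size and the thinning of the upper levels. The third factor is needed for the finite return time in section 4.2.

**3.5.1. Proposition.** *Assume line (5), and fix $\Gamma$ sufficiently large in terms of the constants there and of $\mathcal A,s,\ell,k$. Then every $k$-settled creature $c$ satisfies*
$$\mathbb E\,V(c')\le V(c)\Big(1+\frac{K-\gamma R(c)}{|c|}\Big). \tag{10}$$

PROOF: Until $\Gamma$ is fixed, the constants $K$ without subscripts do not depend on it. Put
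$$x=|c'|/n,\qquad y=U(c')/U,\qquad \xi=I_{\phi_{5/2}}/U,\qquad \zeta=I_{\phi_{\Gamma+3/2}}/W.$$
Then $x^\alpha\le w$, $y\le1+\xi$ and $W(c')/W\le1+\zeta$. Hence
$$V(c')/V(c)\le x^\alpha y^b+w\,(1+\xi)^b\big((1+\zeta)^\omega-1\big).$$

For $z\ge0$ and $0<t\le1/2$, we have $(1+z)^t-1\le\min(tz,\,2t\sqrt z)$. The first bound is concavity in $z$, and the second follows from convexity in $t$. Consequently,
$$(1+\xi)^b\big((1+\zeta)^\omega-1\big)\le\omega\zeta+4b\omega\sqrt{\xi\zeta}\le2\omega\zeta+2b\omega\xi,$$
$$(1+\xi)^b\le1+b/\omega+b\omega\xi\le2+b\omega\xi.$$
If there is no hit, then $(x,y)=(X,Y)$. If there is one, we use $x^\alpha y^b\le w(1+\xi)^b$. In all cases,
$$V(c')/V(c)\le X^\alpha Y^b+2w\,\mathbf 1_{\text{hit}}+2\omega\,w\zeta+3b\omega\,w\xi. \tag{11}$$

Put $\alpha'=\alpha/(1-b)$, which lies in $(0,1)$. The weighted arithmetic–geometric mean inequality and the strict concavity of $X^{\alpha'}$ give
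$$X^\alpha Y^b\le(1-b)X^{\alpha'}+bY\le1+\alpha(X-1)+b(Y-1)-\gamma_\Gamma D(X). \tag{12}$$

Line (3) gives $F_{\tilde\phi_\beta}\le(\ell+1)F_\beta+F_{\beta-1}/(\beta-1)$, and shows that $\tilde\phi_\beta$ is summable for $\beta>2$. Combine this with lines (2) and (8) and Lemma 3.4.1. For every $\epsilon>0$ we obtain
$$\mathbb E[w\xi]\le K\frac{H}{nU}+\frac{K_\epsilon}{n}+\epsilon\mathcal D,\qquad \mathbb E[w\zeta]\le\frac K\Gamma\cdot\frac{H}{nU}+\frac{K_{\Gamma,\epsilon}}{n}+\epsilon\mathcal D.$$
In the same way, both $\mathbb E[w;\text{ some hit}]$ and $S(\mathbf 1_{\{0\}})$ are at most $K_\epsilon/n+\epsilon\mathcal D$.

Insert these bounds, line (12), and the first two parts of Lemma 3.4.2 into line (11). Since $\omega=16b$, this yields
$$\frac{\mathbb E\,V(c')}{V(c)}\le1+\frac{K_{\Gamma,\epsilon}}{n}-b\Big(\frac1{6s}-\frac K\Gamma\Big)\frac{H}{nU}-(\gamma_\Gamma-K\epsilon)\,\mathcal D.$$
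First fix $\Gamma$ so that $K/\Gamma\le1/(12s)$. Then fix $\epsilon$ so that $K\epsilon\le\gamma_\Gamma/2$. Lemma 3.4.2.3 and the definition of $R$ now give line (10). Q.E.D.

## 4. THE LIMIT TO BLOAT

Let $p_t$ be the population after $t$ generations. Let $c^{(i)}$ be the creature at the end of the $i$-th block. The sequence $(c^{(i)})$ is a Markov chain.

**4.1. Recurrence.** The first theorem places no condition on the fitness function.

**4.1.1. Theorem.** *For every $k$ there is $n_0=n_0(\mathcal A,s,\ell,k)$ with the following property. Take any fitness function, any rates with $\chi>0$, any selection rule as in section 3.2, and any initial population. Almost surely there are infinitely many $t$ for which $p_t$ is uniform and its creature either has size at most $n_0$ or is not $k$-settled. In particular:*

1. *If $f$ has depth $k$, then $\liminf_tN(p_t)\le n_0$ almost surely.*
2. *For every $f$, the event that $N(p_t)\to\infty$ while all effective depths in the run stay bounded has probability zero.*

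PROOF: Use Proposition 3.3.1.1. By Lemma 2.2.1 and line (10), there is $n_0$ such that
$$\mathbb E\,V(c')\le V(c)-\gamma\,V(c)R(c)/|c| \tag{13}$$
for all $k$-settled $c$ with $|c|>n_0$.

Stop $(c^{(i)})$ when it first leaves this set of creatures. The stopped sequence $V(c^{(i)})$ is a nonnegative supermartingale. Almost surely it is bounded, and the decrements in line (13) have a finite sum.

Since $V(c)\ge|c|^\alpha$, the sizes are then bounded as well. Each decrement is at least $\gamma/|c^{(i)}|$, so there can be only finitely many of them. Thus the chain is stopped almost surely, from every start. The Markov property gives infinitely many visits.

Statement (1) is immediate. Statement (2) follows by taking a countable union over $k$. Q.E.D.

**4.1.2. Remark.** Some restriction on the effective code is necessary. Take $f(c)=|c|$ and $\mu=0$, and select among the fittest offspring. Starting from creatures of size at least 2, the size never decreases and tends to infinity almost surely.

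**4.2. Convergence in distribution.** When line (5) holds with $\kappa=1$, the drift is strong enough to produce a steady state.

**4.2.1. Theorem.** *There are $\eta_0,\delta,K>0$, depending only on $\mathcal A,s,\ell,k$, with the following property. Let $f$ have depth $k$, and let $\chi>0$. Suppose that $\chi+\mu\le\eta_0$ or that selection is $\eta_0$-strong. Then, from every initial distribution, the law of $p_t$ converges in $\ell^1$ to a stationary distribution, which may depend on the start. Every stationary distribution $v$ satisfies*
$$\sum_pv(p)\,N(p)^\delta\le K. \tag{14}$$

PROOF: By Proposition 3.3.1 we may take $\kappa=1$, with the same constants in both cases. Then $\alpha=1-2b$. Put $\delta=2b$. Lemma 2.2.1 gives
$$VR/n\ge n^{-2b}\big(WR^{\Gamma+1}\big)^\omega\ge n^{-2b+\omega/4}=n^\delta.$$
Use line (13) for large creatures and line (10) for the finitely many others. For all $c$ we obtain
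$$\mathbb E\,V(c')\le V(c)-\gamma|c|^\delta+K. \tag{15}$$

Summing line (15) up to the entrance time, as in Foster's criterion [2], shows that $(c^{(i)})$ enters a fixed finite set in finite expected time. A block lasts at most $1/(q\lambda)$ generations in conditional expectation. Hence $(p_t)$ reaches a fixed finite set of uniform populations almost surely, and it returns to this set in finite expected time.

The chain is therefore almost surely absorbed in one of finitely many closed classes. Each class is positive recurrent and contains a uniform population. Such a population reproduces itself if all pairs are crossed at their roots, so each class is aperiodic. The convergence theorem for Markov chains [8, Thm. 1.8.3] gives the first claim.

It suffices to prove line (14) for the stationary distribution of one class. Start in a uniform population of that class, with creature $c^{(0)}$. Summing line (15) gives
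$$\mathbb E\sum_{i<T}|c^{(i)}|^\delta\le K\big(V(c^{(0)})+T\big).$$
Within a block starting from $c$, we have $N_j^\delta\le|c|^\delta w_j$. Line (7) thus gives $\mathbb E\sum_{j\le J}N_j^\delta\le K|c|^\delta$.

The first $T$ rounds lie within the first $T$ blocks. So the expected average of $N^\delta$ over the starts of these rounds is at most $K(1+V(c^{(0)})/T)$.

Whether a generation is active is independent of the current population. By the ergodic theorem [8, Thm. 1.10.2], the average therefore converges almost surely to the left side of line (14). Fatou's lemma completes the proof. Q.E.D.

**4.3. Divergence of the mean.** The exponent $\delta$ in line (14) cannot be replaced by 1. The following example uses the bias of crossover toward short, unfit programs discussed in [9, 11].

**4.3.1. Theorem.** *Let $f(c)=0$ if $|c|=1$, and $f(c)=1$ otherwise. Let $\mu=0$ and $\chi>0$, and select uniformly among the fittest offspring. Start from a population whose creatures all have size at least 2. Then the law of $p_t$ converges, but*
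$$\liminf_{t\to\infty}\mathbb E\,N(p_t)/t>0.$$
*Moreover, $N$ has infinite mean under the limit law.*

PROOF: The function $f$ has depth 1, so Theorem 4.2.1 applies. Crossover preserves the total size of a pair, so some offspring always has size at least 2. Selection discards exactly the offspring of size 1.

The mean size of the population thus never decreases in conditional expectation. It increases by at least $1/s$ in conditional expectation when an offspring of size 1 appears. If $N(p_t)\le x$, such an offspring appears with probability at least $\chi/x^2$: cross a root with a leaf.

By convergence in distribution, there is $x$ with $\mathbb P(N(p_t)\le x)\ge1/2$ for all $t$. Each generation therefore adds at least $\chi/(2sx^2)$ to the expected mean size. A strict increase also occurs when the chain starts from its limit law. By stationarity, that law cannot have a finite mean. Q.E.D.

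**4.4. Convergence to global optima.** We return to the scaled systems of [13]. The steady-state flow argument used here is theirs. Line (14) takes over the role of their restart.

**4.4.1. Theorem.** *Let $f>0$ be nonconstant and of depth $k$. Let $\rho>1$ be the ratio of its two largest values. Suppose that $\nu(c^*)>0$ for some optimal creature $c^*$.*

*Let $G_t$ be the transition operator with rates $\chi_t,\mu_t$ and with selection proportional to $f^{g_t}$, where $g_t\ge0$. Assume that*
$$0<\mu_t\le\chi_t\to0,\qquad \chi_t^{s/2}+\chi_t\rho^{-g_t}=o(\mu_t). \tag{16}$$
*Then, for large $t$, the operator $G_t$ has a unique stationary distribution $v_t$. It attracts every initial distribution and satisfies line (14) with constants independent of $t$. The $v_t$-probability of the uniform optimal populations tends to 1.*

PROOF: Theorem 4.2.1 applies for large $t$. Consider a population with $N(p)\le x$. Its first creature can be mutated at the root into $c^*$ and then take over. This has probability at least
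$$(1-\chi_t)\,\mu_t\,\nu(c^*)\,q/x.$$
Hence there is only one closed class, and $v_t$ is unique.

Let $\Omega$ be the set of populations whose creatures are all optimal. To leave $\Omega$, either an operator must touch every pair, or an active generation must select a non-optimal offspring in the presence of an optimal one. The total probability is at most
$$(\chi_t+2\mu_t)^{s/2}+s^3(\chi_t+\mu_t)\rho^{-g_t}=o(\mu_t).$$
Under $v_t$, the flows into and out of $\Omega$ are equal. Thus $v_t(p\notin\Omega,\ N(p)\le x)\to0$ for every fixed $x$. Line (14) gives $v_t(N>x)\le Kx^{-\delta}$, and so $v_t(\Omega)\to1$.

Finally, a uniform population becomes non-uniform with probability at most $s(\chi_t+\mu_t)$. Any population becomes uniform with probability at least $q$. Balancing these flows shows that the non-uniform populations have $v_t$-probability tending to 0. Q.E.D.

Line (16) holds for the schedules of [13], namely
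$$\mu_t=t^{-1/s},\qquad \chi_t=\mu_t^{1/m},\qquad g_t=B\log t,$$
with $m\in\mathbb N$, $s>2m$, $B>0$ and $sB\log\rho+1/m>1$. If each $G_t$ is applied for sufficiently many generations, the distributions at the switching times follow the $v_t$ and concentrate on global optima. Unlike [13], we do not obtain explicit lengths for these periods.

**4.5. Conjecture.** We conjecture that, for fitness of bounded depth, the convergence in Theorem 4.2.1 holds for all rates with $\chi>0$ and all selection rules of section 3.2. The threshold $\eta_0$ is small. For tournaments of customary size at high crossover rates, we have therefore proved recurrence only.

## 5. CONCLUSION

In a population of fixed size, genetic drift prevents subtree crossover from sustaining bloat as long as the effective depth stays bounded. For fitness of bounded depth, with small rates or strong selection, the system also has a steady state. Neither conclusion requires mutation, restarts, parsimony pressure or a size limit. The bound concerns the distribution of size, and the mean may still diverge.

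Two questions remain besides Conjecture 4.5. Our constants depend poorly on $s$, so we do not confirm Langdon's estimate [5] that the limiting size is about the population size times the size of the core. Also, the usual Boolean and regression benchmarks do not have bounded depth. For them, Theorem 4.1.1 shows that endless bloat requires unbounded effective depth, but it does not decide whether this occurs.

## 6. REFERENCES

[1] B. Doerr, T. Kötzing, J. A. G. Lagodzinski, and J. Lengler. Bounding bloat in genetic programming. arXiv:1806.02112, 2018.

[2] F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Annals of Mathematical Statistics*, 24:355–360, 1953.

[3] T. Kötzing, J. A. G. Lagodzinski, J. Lengler, and A. Melnichenko. Destructiveness of lexicographic parsimony pressure and alleviation by a concatenation crossover in genetic programming. arXiv:1805.10169, 2018.

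[4] J. R. Koza. *Genetic Programming*. MIT Press, 1992.

[5] W. B. Langdon. Long-term evolution of genetic programming populations. Research Note RN/17/05, University College London, 2017. arXiv:1703.08481.

[6] W. B. Langdon and W. Banzhaf. Faster genetic programming GPquick via multicore and Advanced Vector Extensions. arXiv:1902.09215, 2019.

[7] A. Lissovoi and P. S. Oliveto. Computational complexity analysis of genetic programming. arXiv:1811.04465, 2018.

[8] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[9] R. Poli, W. B. Langdon, and S. Dignum. On the limiting distribution of program sizes in tree-based genetic programming. In *EuroGP 2007*, pages 193–204. Springer, 2007.

[10] R. Poli and N. F. McPhee. General schema theory for genetic programming with subtree-swapping crossover: Part II. *Evolutionary Computation*, 11(2):169–206, 2003.

[11] R. Poli, N. F. McPhee, and L. Vanneschi. The impact of population size on code growth in GP: Analysis and empirical validation. In *GECCO 2008*. ACM, 2008.

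[12] J. Rosca. A probabilistic model of size drift. In *Genetic Programming Theory and Practice*. Kluwer, 2003.

[13] L. M. Schmitt and S. Droste. Convergence to global optima for genetic programming systems with dynamically scaled operators. In *GECCO 2006*, pages 879–886. ACM, 2006.

[14] P. A. Whigham and G. Dick. GP and bloat: Absorbing boundaries and spatial structures. In *Asian-Pacific Workshop on Genetic Programming*, 2006.
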